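# Agnostically Learning Halfspaces with Fixed Features: Tight Bounds for Log-Concave Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Kalai, Klivans, Mansour and Servedio showed that $L_1$ polynomial regression learns halfspaces to error $\mathsf{opt}+\epsilon$ under every log-concave distribution on $\mathbb R^n$, in time $n^{O(d(\epsilon))}$ for an unspecified function $d$. We show that the doubly exponential dependence on $1/\epsilon$ in the known bounds survives every replacement of polynomials by other features fixed in advance. For $n\ge e^{4/\epsilon}$, the number of features that this method needs in order to handle all isotropic log-concave distributions is
$$n^{\exp((\pi^2/8+o(1))/\epsilon)},$$
and polynomials attain it. For all large $n$ and small $\epsilon$, the logarithm of this number is
$$\min\{e^{(\pi^2/8+o(1))/\epsilon},\ n^{1/3}\epsilon^{-4/3},\ n\}$$
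up to factors polylogarithmic in $n/\epsilon$. The middle term is attained by polynomials restricted to a ball.

The lower bounds also hold for correlational and one-round statistical query algorithms. They do not apply to algorithms that choose their features after examining unlabeled data.

## 1 Introduction

A *halfspace* is a function $h(x)=\mathrm{sgn}(v\cdot x-\theta)$, where $v\in\mathbb R^n$ is a unit vector. In agnostic learning we receive examples from a distribution $\mathcal D$ on $\mathbb R^n\times\{-1,1\}$ with arbitrary labels. We seek a hypothesis of error at most $\mathsf{opt}+\epsilon$, where $\mathsf{opt}$ is the infimum of the errors of halfspaces.

Kalai *et al.* [12] solved this problem in polynomial time for each fixed $\epsilon$, provided the marginal $\mathcal D_X$ is log-concave. Their algorithm fits a polynomial to the labels in $L_1$ and thresholds it. On the sphere and the cube its degree is polynomial in $1/\epsilon$. For log-concave marginals, however, they obtain the degree $d(\epsilon)$ from a density argument that gives no rate. Later work gives running time $n^{2^{\mathrm{poly}(1/\epsilon)}}$ [13], which is still the bound quoted for error $\mathsf{opt}+\epsilon$ in [8]. Is this cost due to the analysis, to the choice of polynomials, or to the method itself?

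### 1.1 Regression over Fixed Features.

A *feature space* is a finite-dimensional linear space $\mathcal F$ of Borel functions on $\mathbb R^n$. The algorithm of [12] makes sense over any feature space. Its guarantee is governed by
$$\mathrm{dist}_\mu(h,\mathcal F)=\inf_{f\in\mathcal F}\mathbf E_{x\sim\mu}|f(x)-h(x)|,\qquad \mu=\mathcal D_X,$$
since the excess error over $h$ is at most half this distance, plus sampling error.

Accordingly, let $N(n,\epsilon)$ be the least dimension of a feature space with $\mathrm{dist}_\mu(h,\mathcal F)\le2\epsilon$ for every halfspace $h$ and every isotropic log-concave $\mu$. Here *isotropic* means mean zero and identity covariance. The features may be unbounded, discontinuous, or hard to compute, but they cannot depend on $\mu$.

Klivans and Sherstov [14] and Daniely *et al.* [7] proved lower bounds for arbitrary features, in settings where the marginal need not be log-concave. Bun and Steinke [3] showed that polynomials cannot approximate halfspaces under tails such as $e^{-|t|^{0.99}}$. Their argument does not address other features. For log-concave marginals, the strongest statistical query lower bound we know of is the $n^{\Omega(1/\epsilon^2)}$ inherited from the Gaussian case [9].

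In one dimension, logarithmic rates of polynomial approximation under the weight $e^{-|t|}$ go back to Freud, Giroux and Rahman [11]; see [17]. Bizeul and Klartag [1] and Koehler and Wu [15] studied such rates by complex analysis. We therefore do not claim the exponential growth of the polynomial *degree* as a new phenomenon. Our contributions are the lower bound for all features, the exact constant in the exponent, and the joint dependence on $n$ and $\epsilon$.

### 1.2 Our Main Technique.

The lower bound has two steps.

- We construct a damped square wave of frequency about $\frac2\pi\ln d$ that lies under the Laplace density and has $d$ vanishing moments. The damping is chosen with a Blaschke product, so that all harmonics of the wave are handled at once.
- We place the Laplace density along a random direction, with Gaussian coordinates elsewhere, and use the wave to generate labels. Any feature chosen before the direction is nearly uncorrelated with these labels, until $d$ is roughly $n^{1/3}$.

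Hiding a one-dimensional distribution in a random direction is the method of [10]. Using a dual witness as the labeling follows [5, 9].

### 1.3 Our Main Results.

**Theorem 1** *There are absolute constants $c,C,\epsilon_0,n_0>0$ and functions $d_-(\epsilon),d_+(\epsilon)$, both of the form $\exp((\pi^2/8+o(1))/\epsilon)$ as $\epsilon\to0$, such that the following hold for $\epsilon\le\epsilon_0$ and $n\ge n_0$.*

1. *If $n\ge e^{4/\epsilon}$, then $n^{c\,d_-}\le N(n,\epsilon)\le n^{C\,d_+}$.*
2. *In general, with $\Delta_\pm=\min\{d_\pm,\ n^{1/3}\epsilon^{-4/3},\ n\}$,*
$$\exp\left(c\,\Delta_-/\ln^3n\right)\le N(n,\epsilon)\le\exp\left(C\,\Delta_+\ln(n/\epsilon)\right).$$

Throughout, $M=M(n,\epsilon)$ denotes the larger of the applicable lower bounds in Theorem 1. The next theorem shows that with too few features the algorithm itself fails, and not merely its analysis.

**Theorem 2**

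1. *Let $\epsilon\le\epsilon_0$ and $n\ge n_0$. Suppose $\mathcal F$ has dimension at most $M$, contains the constants, and consists of functions integrable under every isotropic log-concave distribution. Then there is a $\mathcal D$ with isotropic log-concave marginal on which $L_1$ regression over $\mathcal F$ has error greater than $\mathsf{opt}+\epsilon$, with probability tending to $1$ as the sample size grows. The same holds for unregularized hinge-loss minimization.*
2. *For degree-$d$ $L_1$ polynomial regression on $m$ examples, the supremum of $\limsup_{m\to\infty}\mathbf E[\mathsf{err}]-\mathsf{opt}$ over all $\mathcal D$ with log-concave marginal is $(\pi^2/8+o(1))/\ln d$ as $d\to\infty$, uniformly in $n\ge1$.*

Thus the best possible degree function in [12] is $d(\epsilon)=\exp((\pi^2/8+o(1))/\epsilon)$. Polynomials are not optimal in every regime. At $\epsilon=1/\ln n$ they need degree greater than $n$, and hence $2^{\Omega(n)}$ features, while the optimal number is $2^{\tilde\Theta(n^{1/3})}$.

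### 1.4 Extensions and Other Applications.

A *statistical query* is a function $q(x,y)\in[-1,1]$, answered with $\mathbf E_{\mathcal D}[q]$ up to a given tolerance. A *one-round learner* fixes all its queries before seeing any answer. A *correlational learner* adaptively asks queries of the form $y\,q(x)$. After its last query we allow it to see $\mathcal D_X$ exactly. Since every query has the form $q_0(x)+y\,q_1(x)$, a correlational learner can simulate a one-round learner.

**Theorem 3** *Let $\epsilon\le\epsilon_0$ and $n\ge n_0$.*

1. *Suppose a correlational learner makes at most $M$ queries of tolerance at least $1/M$. Then for some $\mathcal D$ with isotropic log-concave marginal and some valid oracle, its error exceeds $\mathsf{opt}+\epsilon$ with probability at least $2/5$.*
2. *If $n\ge e^{4/\epsilon}$, then for one-round learners this remains true with $\mathsf{opt}=O(\epsilon\ln\frac1\epsilon)$, when $M$ is replaced by a suitable bound $n^{\exp((\pi^2/8-o(1))/\epsilon)}$.*

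In Section 4.3 we also bound the hinge loss attainable with infinite-dimensional kernels under a norm constraint.

## 2 Preliminaries

We write $\gamma$ for the standard Gaussian distribution on $\mathbb R^n$, and $\hat G(z)=\int G(t)e^{izt}\,dt$ for the Fourier transform. We say that $G$ *annihilates degree $d$* if $\int Gp=0$ for every polynomial $p$ of degree at most $d$.

### 2.1 $L_1$ regression and duality.

Given $m$ examples, $L_1$ regression over $\mathcal F$ finds $f\in\mathcal F$ minimizing $\sum_j|f(x^j)-y^j|$. It outputs $\mathrm{sgn}(f-t)$ for the $t\in[-1,1]$ with least empirical error. The proof of Theorem 5 in [12] gives the following.

**Fact 1 ([12])** *For every halfspace $h$, the output has expected error at most*
$$\mathsf{err}(h)+\tfrac12\mathrm{dist}_{\mathcal D_X}(h,\mathcal F)+O\big(\sqrt{\dim\mathcal F/m}\big).$$

We also use $L_1$–$L_\infty$ duality.

**Fact 2** *For a finite measure $\mu$, a feature space $\mathcal F\subseteq L_1(\mu)$ and a bounded $h$,*
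$$\inf_{f\in\mathcal F}\int|f-h|\,d\mu=\max\Big\{\int gh\,d\mu:\ |g|\le1,\ \int gf\,d\mu=0\text{ for all }f\in\mathcal F\Big\}.$$

### 2.2 Log-concave distributions.

Orthogonal projections of isotropic log-concave distributions are isotropic and log-concave, and a one-dimensional isotropic log-concave density is at most $1$ [16]. The next fact is needed only in Section 5.2.

**Fact 3** *Let $x$ be isotropic and log-concave in $\mathbb R^n$.*

*(a) (Chen and Klartag [4]) $\mathrm{Var}\,\|x\|^2\le8n$.*

*(b) (Brazitikos and Milman [2]) For $0<s<\sqrt n$,*
$$\Pr[\|x\|\le\sqrt n-s]\le\exp\big(-\tfrac{s^2}4(1+O(s/\sqrt n))\big).$$

The bound in (b) is at most $e^{-s^2/8}$ when $s/\sqrt n$ is below an absolute constant. By monotonicity, the probability is therefore at most $e^{-c's^2}$ for all $s>0$, with $c'>0$ absolute.

## 3 A square wave with vanishing moments

In this section we construct the one-dimensional example. Property (iv) is used only for the second part of Theorem 3.

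**Lemma 4** *For every sufficiently large $d$ there is a function $G:\mathbb R\to\mathbb R$ such that:*

*(i) $|G(t)|\le\frac12e^{-|t|}$, and $G(t)=0$ for $|t|>4d\ln d$;*

*(ii) $G$ annihilates degree $d$;*

*(iii) $\kappa_d:=\int G(t)\,\mathrm{sgn}(t)\,dt=(\pi^2/4+o(1))/\ln d$;*

*(iv) $\int|G|=O(\ln\ln d/\ln d)$, and $G=\frac12-o(1)$ uniformly on an interval $(0,t_d)$ with $t_d=(2+o(1))\kappa_d$.*

**Proof:** Set
$$\ell=\frac2\pi\ln d,\qquad s=\frac{\ln\ell}\ell,\qquad L=\frac\ell{(\ln\ell)^{1/4}},\qquad\sigma=\ell+2L,\qquad t_d=\frac\pi\sigma.$$
Let $S(t)=\mathrm{sgn}(\sin\sigma t)$ and $W_0(t)=e^{-t^2/(2s^2)}$. We will perturb $SW_0$ slightly so that its moments vanish.

*The Blaschke product.* Let $b(z)=\tanh(\pi z/4)$. On the strip $|\mathrm{Im}\,z|\le1$ the number $e^{\pi z/2}$ has nonnegative real part. Hence on this strip
$$|b(z)|\le1,\qquad|1-b(z)|=\frac2{|e^{\pi z/2}+1|}\le2e^{-\pi\,\mathrm{Re}\,z/2}.$$
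It follows that
$$B(z)=\prod_{k=1,3,5,\dots}\big(b(k\sigma-z)\,b(k\sigma+z)\big)^{d+1}$$
converges locally uniformly on the closed strip, is holomorphic inside it, and satisfies $|B|\le1$. On the real line $B$ is real and even. It has a zero of order $d+1$ at every odd multiple of $\sigma$.

For numbers $z_i$ in the unit disk, $|1-\prod z_i|\le\sum|1-z_i|$. Since $e^{\pi\ell/2}=d$, every $z$ in the strip with $|\mathrm{Re}\,z|\le L$ satisfies
$$|1-B(z)|\le4(d+1)\sum_{k\text{ odd}}e^{-\pi(k\sigma-L)/2}\le16e^{-\pi L/2}.\tag{1}$$

*The damping.* Let $\xi\sim N(0,s^{-2})$, so that $W_0(t)=\mathbf E\,e^{i\xi t}$. Define the real even function $W(t)=\mathbf E[B(\xi)e^{i\xi t}]$. For $t\ge0$, move the integral defining $W-W_0$ to the line $\mathrm{Im}\,z=1$. By (1) and the Gaussian tail bound,
$$|W(t)-W_0(t)|\le e^{-|t|}e^{s^2/2}\,\mathbf E|B(\xi+i)-1|\le e^{-|t|}e^{s^2/2}\big(16e^{-\pi L/2}+4e^{-s^2L^2/2}\big)\le\ell^{-2}e^{-|t|}.\tag{2}$$
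The last step uses $s^2L^2=(\ln\ell)^{3/2}$. By evenness, (2) holds for all $t$. We also have $W_0(t)\le e^{s^2/2}e^{-|t|}$, so $|W(t)|\le2e^{-|t|}$.

By Fourier inversion, $\hat W$ is a Gaussian multiplied by $B$. Thus $\int t^jW(t)\sin(k\sigma t)\,dt=0$ for all odd $k$ and all $j\le d$. The series $\frac4\pi\sum_{k\text{ odd}}\frac{\sin k\sigma t}k$ has uniformly bounded partial sums and converges to $S$ almost everywhere. By dominated convergence, $SW$ annihilates degree $d$.

*Truncation.* Put $T_0=4d\ln d$. The Legendre polynomials satisfy $|P_j|\le1$ on $[-1,1]$ and $|P_j(t)|\le(2|t|)^j$ elsewhere. Define
$$G_0=SW\mathbf 1_{[-T_0,T_0]}+\mathbf 1_{[-1,1]}\sum_{j=0}^d\left(j+\tfrac12\right)P_j\int_{|t|>T_0}P_jSW.$$
Orthogonality gives $\int G_0P_j=\int SWP_j=0$ for $j\le d$.

For $t\ge T_0$ we have $(2t)^d\le e^{t/2}$, so each tail integral above has absolute value at most $8d^{-2d}$. The correction term is therefore at most $4(d+1)^2d^{-2d}$. Also $W_0(t)\le\ell^{-2}e^{-|t|}$ for $|t|>T_0$. Together with (2), this gives
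$$|G_0(t)-S(t)W_0(t)|\le2\ell^{-2}e^{-|t|}\quad\text{for all }t.\tag{3}$$
Let $G=G_0/(2e^{s^2/2}+4\ell^{-2})=(\frac12-o(1))G_0$. Properties (i) and (ii) follow.

*The correlation.* Let $S_1$ be the periodic antiderivative of $S$ with mean zero, so that $S_1(0)=-t_d/2$. Let $S_2(t)=\int_0^tS_1$, so that $|S_2|\le t_d^2$. Integrating by parts twice,
$$\int_{\mathbb R}\mathrm{sgn}\cdot SW_0=2\int_0^\infty SW_0=t_d+2\int_0^\infty S_2W_0''=t_d+O(t_d^2/s)=(1+o(1))\,t_d.$$
By (3), $\kappa_d=(\frac12+o(1))t_d$. Since $t_d=(\pi^2/2+o(1))/\ln d$, this proves (iii). Finally, (iv) follows from (3), from $\int W_0=O(s)$, and from $t_d=o(s)$. ■

## 4 Lower bounds for arbitrary features

### 4.1 Hiding the direction.

Let $d_0$ be a sufficiently large absolute constant. Fix an integer $d\ge d_0$ and a scale $a\ge1$. Let $w(t)=\frac1{\sqrt2}e^{-\sqrt2|t|}$ be the Laplace density of variance $1$, and define $g$ by
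$$g(t)\,w(t)=\sqrt2\,G(\sqrt2\,at).$$
By Lemma 4, $|g|\le1$ and $gw$ annihilates degree $d$. Moreover $g$ vanishes outside $[-T,T]$ and $\int\mathrm{sgn}\cdot gw=\kappa$, where
$$T=\frac{3d\ln d}a,\qquad\kappa=\frac{\kappa_d}a.$$

For a unit vector $v$, let $\mu_v$ be the distribution under which $v\cdot x$ has density $w$ and the component of $x$ orthogonal to $v$ is an independent standard Gaussian. It is isotropic and log-concave. Its density with respect to $\gamma$ is $R(v\cdot x)$, where
$$R(t)=\sqrt\pi\,e^{t^2/2-\sqrt2|t|},\qquad\tfrac12\le R(t)\le2e^{t^2/2}.\tag{4}$$

Let $\mathcal D_v^\pm$ have marginal $\mu_v$ and $\mathbf E[y\mid x]=\pm g(v\cdot x)$. Under either distribution, $\mathsf{opt}\le(1-\kappa)/2$. Write $\rho_v(x)=(gR)(v\cdot x)$. Then the correlation of $y$ with a bounded function $q$ under $\mathcal D_v^\pm$ is $\pm\mathbf E_\gamma[q\rho_v]$.

We assume that, for a parameter $\Lambda$,
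$$\Lambda\ge10^5,\qquad n\ge\Lambda\max\{d,\ T^4/d\},\tag{5}$$
and we put $\tau=\Lambda^{-d/8}$. Below, $u$ and $v$ are independent uniform unit vectors.

**Lemma 5** *Assume (5). If $\Phi$ maps $\mathbb R^n$ measurably into a separable Hilbert space, then*
$$\mathbf E_v\big\|\mathbf E_\gamma[\rho_v\Phi]\big\|\le\tau\,\big(\mathbf E_\gamma\|\Phi\|^2\big)^{1/2}.$$

**Proof:** Let $e_v$ be a unit vector in the direction of $\mathbf E_\gamma[\rho_v\Phi]$. The left side equals $\mathbf E_{x\sim\gamma}\langle\Phi(x),\mathbf E_v[\rho_v(x)e_v]\rangle$. By Cauchy–Schwarz it suffices to prove
$$\mathbf E_{u,v}\big|\mathbf E_\gamma[\rho_u\rho_v]\big|\le\tau^2.\tag{6}$$

The orthonormal Hermite polynomials are $\bar H_k(t)=\mathbf E(t+iZ)^k/\sqrt{k!}$, where $Z\sim N(0,1)$. The Hermite coefficients of $gR$ are $c_k=\int gw\bar H_k$, and
$$\mathbf E_\gamma[\rho_u\rho_v]=\sum_kc_k^2\,(u\cdot v)^k.$$
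We have $c_k=0$ for $k\le d$. Using the support of $g$, the bound $\mathbf E|Z|^k\le k^{k/2}$, and (4), we also have
$$c_k^2\le\frac{(T+\sqrt k)^{2k}}{k!},\qquad\sum_kc_k^2=\int g^2Rw\le2e^{T^2/2}.$$

For $k\ge2$, the polar decomposition of a Gaussian vector gives
$$\mathbf E|u\cdot v|^k=\frac{\mathbf E|Z|^k}{\mathbf E_\gamma\|x\|^k}\le(k/n)^{k/2}.$$
Let $k_0=\lceil n/\Lambda\rceil$. By (5), $\max\{d,T^2\}\le k_0\le2n/\Lambda$. For $d<k\le k_0$, the inequality $k!\ge(k/e)^k$ yields
$$c_k^2\,\mathbf E|u\cdot v|^k\le\left(\frac{8e^2(T^4+k^2)}{kn}\right)^{k/2}\le\left(\frac{180}\Lambda\right)^{k/2}.$$
These terms sum to at most $(180/\Lambda)^{d/2}$. The terms with $k>k_0$ contribute at most
$$2e^{T^2/2}\,\mathbf E|u\cdot v|^{k_0}\le2(2e/\Lambda)^{k_0/2}\le2(180/\Lambda)^{d/2}.$$
Finally, $3(180/\Lambda)^{d/2}\le\Lambda^{-d/4}$ for $\Lambda\ge10^5$ and $d\ge4$. This proves (6). ■

Lemma 5 controls features of moderate $L_2$ norm. An $L_1$ approximator need not have this property, so we first remove a small set on which the features are large.

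**Lemma 6** *Assume (5). If $\dim\mathcal F\le\tau^{-1/4}$, then for some $v$ the halfspace $h_v(x)=\mathrm{sgn}(v\cdot x)$ satisfies*
$$\mathrm{dist}_{\mu_v}(h_v,\mathcal F)\ge\kappa-e^{-\sqrt d/2}.$$

**Proof:** Take an Auerbach basis $f_1,\dots,f_r$ of $\mathcal F\cap L_1(\gamma)$, modulo null functions. That is, $\mathbf E_\gamma|f_i|=1$, and every $f=\sum\alpha_if_i$ satisfies $|\alpha_i|\le\mathbf E_\gamma|f|$.

Let $A=\{x:\sum_i|f_i(x)|\le\tau^{-1/2}\}$. Markov's inequality gives $\gamma(A^c)\le\tau^{1/4}\le e^{-d/3}$. Splitting according to whether $|v\cdot x|>\sqrt d/2$ and using (4), we get, for every $v$,
$$\mu_v(A^c)\le e^{-\sqrt{d/2}}+2e^{d/8}e^{-d/3}.$$
Since $\mathbf E_\gamma[f_i^2\mathbf 1_A]\le\tau^{-1/2}$, Lemma 5 gives a $v$ with
$$\sum_i\big|\mathbf E_\gamma[\rho_vf_i\mathbf 1_A]\big|\le r\,\tau^{3/4}\le\tau^{1/2}.$$

Now let $f\in\mathcal F$. As $\kappa\le1$, we may assume $\mathbf E_{\mu_v}|f-h_v|\le1$. Then $\mathbf E_\gamma|f|\le4$ by (4), so the coefficients of $f$ have absolute value at most $4$. Therefore
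$$\mathbf E_{\mu_v}|f-h_v|\ge\mathbf E_{\mu_v}\big[(h_v-f)\,g(v\cdot x)\,\mathbf 1_A\big]\ge\kappa-\mu_v(A^c)-4\tau^{1/2}\ge\kappa-e^{-\sqrt d/2}.\qquad■$$

### 4.2 The lower bounds in Theorem 1.

Let $d_-(\epsilon)$ be the largest integer such that $\kappa_d>2\epsilon+e^{-\sqrt d/2}$ for all $d_0\le d\le d_-$. By Lemma 4(iii), $d_-=\exp((\pi^2/8+o(1))/\epsilon)$. We take $c=1/500$ in Theorem 1. Both lower bounds then follow from Lemma 6 and the next claim.

**Claim 7** *For $\epsilon\le\epsilon_0$ and $n\ge n_0$, there are $d\ge d_0$, $a\ge1$ and $\Lambda$ satisfying (5), with $\kappa>2\epsilon+e^{-\sqrt d/2}$ and $\tau^{-1/4}\ge M$.*

**Proof:** We give one choice for each bound in Theorem 1.

For part 1, take $d=d_-$, $a=1$ and $\Lambda=n^{0.07}$. Since $n\ge e^{4/\epsilon}$ and $3\pi^2/32<0.93$,
$$d\le T^4/d=81d^3\ln^4d=\exp\big((3\pi^2/8+o(1))/\epsilon\big)\le n^{0.93}.$$
So (5) holds, and $\tau^{-1/4}=\Lambda^{d/32}\ge n^{c\,d_-}$.

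For part 2 we may assume $\epsilon\ge n^{-1/2}$. Indeed, $\Delta_-$ already equals $n$ at $\epsilon=n^{-1/2}$, and parameters that work for one value of $\epsilon$ work for smaller values. Take
$$\Lambda=10^5,\qquad a=\max\Big\{1,\frac1{\epsilon\ln n}\Big\},\qquad d=\min\Big\{d_-,\Big\lfloor\frac{n^{1/3}\epsilon^{-4/3}}{\ln^3n}\Big\rfloor\Big\}.$$
Then $d\le n/\ln^3n$ and $T^4/d\le81d^3(\ln n)^4(\epsilon\ln n)^4\le81n/\ln n$. So (5) holds for large $n$, and $\tau^{-1/4}\ge e^{d/3}\ge\exp(c\Delta_-/\ln^3n)$.

If $a=1$, the condition on $\kappa$ holds because $d\le d_-$. If $a>1$, then $d_-\ge e^{1/\epsilon}>n$, so $d\ge n^{1/4}$ and $e^{-\sqrt d/2}<0.4\epsilon$. In this case $\kappa\ge(2.4/\ln d)\,\epsilon\ln n\ge2.4\epsilon$, as required. ■

### 4.3 Relationship to SVMs.

Kalai *et al.* ask whether the kernel trick can speed up their algorithm. Lemma 5 shows that an infinite-dimensional kernel must pay in norm. Let $\Phi$ be any feature map with $\mathbf E_\gamma\|\Phi\|^2\le1$, and use the parameters of Claim 7. For some $v$ we have $\|\mathbf E_\gamma[\rho_v\Phi]\|\le M^{-4}$. Also $\mathbf E_\gamma\rho_v=0$. Hence every predictor $f=\langle\alpha,\Phi\rangle+\alpha_0$ with $\|\alpha\|\le M$ has hinge loss
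$$\mathbf E_{\mathcal D_v^+}(1-yf)_+\ge1-\mathbf E_\gamma[\rho_vf]\ge1-M^{-3}.$$
So no such predictor improves on the hinge loss of the zero function by more than $M^{-3}$, although some halfspace has error below $\frac12-\epsilon$.

## 5 Matching upper bounds

Both upper bounds use the classical best $L_1$ approximation of the sign function by a band-limited function; see Vaaler [18]. Appendix A verifies the formula.

**Fact 8** *For $\sigma>0$, the function $K_\sigma(t)=\frac1\sigma\int_0^\sigma\cot\big(\frac{\pi\xi}{2\sigma}\big)\sin(\xi t)\,d\xi$ satisfies $\int|\mathrm{sgn}-K_\sigma|=\pi/\sigma$.*

Suppose $G$ is real, $|G|\le1$ and $\int|tG(t)|\,dt<\infty$. Write $\mathrm{sgn}=(\mathrm{sgn}-K_\sigma)+K_\sigma$. Fubini's theorem and the inequality $0\le\cot z\le1/z$ on $(0,\pi/2]$ give, for every $\theta$,
$$\int\mathrm{sgn}(t-\theta)\,G(t)\,dt\le\frac\pi\sigma+\frac2\pi\int_0^\sigma\frac{|\hat G(\xi)|}\xi\,d\xi.\tag{7}$$
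By Fact 2, it remains to show that vanishing moments force $\hat G$ to be small on a long interval.

### 5.1 Polynomials.

The use of complex analysis here is in the spirit of [1, 15]. To get the exact constant we use an asymmetric strip, adapted to the two tails of the density.

**Lemma 9** *Uniformly over log-concave probability densities $\omega$ on $\mathbb R$ and $\theta\in\mathbb R$,*
$$\inf_{\deg p\le d}\int|p(t)-\mathrm{sgn}(t-\theta)|\,\omega(t)\,dt\le\frac{\pi^2/4+o(1)}{\ln d}.$$

**Proof:** After an affine change of variable, $\max\omega=\omega(0)=1$. By Fact 2, it suffices to bound the left side of (7) when $|G|\le\omega$ and $G$ annihilates degree $d$.

Let $m_+$ and $m_-$ be the masses of the two half-lines, and set $\alpha_\pm=\min\{1/m_\pm,3\}\in[1,3]$. Since $m_++m_-=1$, we have $\alpha_++\alpha_-\ge4$. Put $\delta=1/\ln d$, $\beta_\pm=(1-\delta)\alpha_\pm$ and $\beta=\beta_++\beta_-$.

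Suppose $m_+>0$. The function $\ln\omega(t)+t/m_+$ is concave and vanishes at $0$. So on $[0,\infty)$ the difference $\omega(t)-e^{-t/m_+}$ is first nonnegative and then nonpositive, and it has integral zero. Integrating it against an increasing function gives
$$\int_0^\infty e^{\beta_+t}\omega(t)\,dt\le\int_0^\infty e^{\beta_+t-t/m_+}\,dt\le\frac1\delta.$$
The bound $1/\delta$ is trivial if $m_+=0$, and the negative half-line is symmetric. Thus $\hat G$ is holomorphic and bounded by $2/\delta$ on the strip $-\beta_+<\mathrm{Im}\,z<\beta_-$. It has a zero of order at least $d+1$ at the origin.

Let $\psi=\pi\beta_+/\beta\in[\pi/4,3\pi/4]$. The function
$$\phi(z)=\frac{e^{\pi z/\beta}-1}{e^{\pi z/\beta}-e^{-2i\psi}}$$
maps this strip conformally onto the unit disk, and $\phi(0)=0$. For $\xi\ge0$ put $r=e^{\pi\xi/\beta}$. Since $\cos2\psi\le0$,
$$|\phi(\xi)|^2\le\frac{(r-1)^2}{r^2+1}\le1-\frac1r\le\min\Big\{\frac{\pi\xi}\beta,\ e^{-1/r}\Big\}.$$
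The Schwarz lemma now gives
$$|\hat G(\xi)|\le\frac2\delta\,|\phi(\xi)|^{d+1}\le\frac{2\pi\xi}{\delta\beta}\exp\Big(-\frac{d-1}2\,e^{-\pi\xi/\beta}\Big).$$

Choose $\sigma=\frac\beta\pi\ln(d/\ln^2d)$. The integral on the right of (7) is then $O(\ln^2d\cdot e^{-(\ln d)^2/4})$. Since $\beta\ge4(1-\delta)$, the term $\pi/\sigma$ is at most $(\pi^2/4+o(1))/\ln d$. ■

Apply Lemma 9 to the law of $v\cdot x$. It shows that polynomials of degree $d_+=\exp((\pi^2/8+o(1))/\epsilon)$ approximate every halfspace to within $2\epsilon$, under every log-concave distribution. They form a space of dimension at most $(n+1)^{d_+}$. This proves the upper bounds in Theorem 1 that involve $d_+$.

### 5.2 Polynomials restricted to a ball.

The example of Section 3 relies on very large values of $v\cdot x$. A single cutoff on $\|x\|$ makes such values much rarer, for every direction at once.

**Lemma 10** *Let $n\ge2$, $0<\epsilon<1$ and $\Omega=\{x:\|x\|^2\le n+\sqrt{8n/\epsilon}\}$. For some $d=O(n^{1/3}\epsilon^{-4/3})$, the space $\mathcal F=\{p\,\mathbf 1_\Omega:\deg p\le d\}$ satisfies $\mathrm{dist}_\mu(h,\mathcal F)\le2\epsilon$ for every halfspace $h$ and every isotropic log-concave $\mu$.*

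**Proof:** By Fact 3(a) and Chebyshev's inequality, $\mu(\Omega^c)\le\epsilon$. It remains to achieve error $\epsilon$ on $\Omega$.

Let $h(x)=\mathrm{sgn}(t-\theta)$ with $t=v\cdot x$. Let $x'$ be the projection of $x$ onto $v^\perp$, and put $Y=(\sqrt{n-1}-\|x'\|)_+$. On $\Omega$,
$$t^2=\|x\|^2-\|x'\|^2\le\sqrt{8n/\epsilon}+1+2\sqrt n\,Y.$$
By Fact 3(b), $\Pr[Y\ge s]\le e^{-c's^2}$. Minkowski's inequality therefore gives an absolute constant $C_1\ge1$ such that, for every integer $k\ge2/\epsilon$,
$$\mathbf E\big[|t|^k\mathbf 1_\Omega\big]\le\big(C_1(nk)^{1/4}\big)^k.$$

Set $\sigma=2\pi/\epsilon$, $k=\lceil(eC_1\sigma)^{4/3}n^{1/3}\rceil$ and $d=k-1$. Let $\omega\le1$ be the density of $t$ under the unnormalized restriction of $\mu$ to $\Omega$. If $|G|\le\omega$ and $G$ annihilates degree $d$, then Taylor's theorem gives, for $\xi\ge0$,
$$|\hat G(\xi)|\le\frac{\xi^k}{k!}\,\mathbf E\big[|t|^k\mathbf 1_\Omega\big]\le\big(eC_1\xi\,n^{1/4}k^{-3/4}\big)^k\le(\xi/\sigma)^k.$$
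The right side of (7) is thus at most $\epsilon/2+2/(\pi k)\le\epsilon$. By Fact 2, some polynomial in $t$ of degree at most $d$ has error at most $\epsilon$ on $\Omega$. ■

This space has dimension at most $\min\{(n+1)^d,(d+1)^n\}$. This gives the remaining upper bounds and completes the proof of Theorem 1.

## 6 Failure of the regression algorithm

A poor $L_1$ approximator might still have a useful level set, so Theorem 2 needs a further argument. We give the labels a small bias, which forces the regression to return a constant.

**Lemma 11** *Let $\mu$ be a distribution, let $\mathcal F\subseteq L_1(\mu)$ be a feature space containing the constants, and let $h$ be a halfspace with $\mathrm{dist}_\mu(h,\mathcal F)=\delta$. For every $\eta\in(0,1)$ there is a $\mathcal D$ with marginal $\mu$ such that:*

*(i) both constant hypotheses have error at least $\mathsf{err}(h)+\delta/2-2\eta$;*

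*(ii) with probability tending to $1$ as $m\to\infty$, every minimizer over $\mathcal F$ of the empirical $L_1$ loss, or of the empirical hinge loss, equals $1$ almost everywhere.*

**Proof:** Let $g$ attain the maximum in Fact 2, and set $\mathbf E[y\mid x]=\eta+(1-\eta)g(x)$. Since $\mathbf Eg=0$ and $\delta\le1$, we have $\mathbf Ey=\eta$ and $\mathbf E[yh]\ge\delta-2\eta$. This gives (i).

For (ii), write $f=1+q$, and let $q_\pm$ be the positive and negative parts of $q$. For either loss, replacing $1$ by $f$ increases the loss on $(x,y)$ by at least $q_-(x)$ if $y=1$, and by at least $q(x)$ if $y=-1$. Let $\hat J(q)$ be the sample average of this lower bound, and let $J(q)$ be its expectation. Adding $(1-\eta)\mathbf E[gq]=0$ to $J(q)$ gives
$$J(q)=\frac{1-\eta}2\,\mathbf E[(1+g)q_+]+\eta\,\mathbf E[q_-]\ge0.$$
If $J(q)=0$, then $q\ge0$ almost everywhere and $\mathbf Eq=\mathbf E[(1+g)q]=0$. So $q=0$ almost everywhere.

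Null functions in $\mathcal F$ almost surely all vanish on the sample, so we may work modulo them. By compactness, $J$ has a positive minimum on the $L_1(\mu)$ unit sphere of $\mathcal F$. On that sphere the summands of $\hat J$ are continuous in $q$ and have an integrable envelope. The uniform law of large numbers then makes $\hat J$ positive on the whole sphere, with probability tending to $1$. Since $\hat J$ is positively homogeneous, (ii) follows. ■

**Proof of Theorem 2:** For part 1, Lemma 6 and Claim 7 give a $v$ with $\mathrm{dist}_{\mu_v}(h_v,\mathcal F)>2\epsilon$. Apply Lemma 11 with $\eta$ small. Every threshold of a constant function is a constant hypothesis.

For part 2, the upper bound follows from Fact 1 and Lemma 9. For the lower bound, take $a=1$ in Section 4.1 and fix any $v$. Averaging a degree-$d$ polynomial $p$ over the Gaussian coordinates gives a polynomial of degree at most $d$ in $v\cdot x$, so $\mathbf E_{\mu_v}[p\,g(v\cdot x)]=0$. Hence $\mathbf E_{\mu_v}|p-h_v|\ge\kappa_d$. Apply Lemma 11 and let $\eta\to0$. ■

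## 7 Lower bounds for statistical queries

We use two labelings of the same marginal that the learner cannot tell apart. A label-flipping argument of this kind was used for non-interactive learning by Daniely and Feldman [6].

**Proof of Theorem 3:** For part 1, use the parameters of Claim 7 and draw $\mathcal D_v^\pm$ with a random $v$ and a random sign. The oracle answers $0$ whenever this is valid, and otherwise answers truthfully.

Fix the learner's random bits, and consider the queries it makes when all answers are $0$. By Lemma 5 and Markov's inequality, the answer $0$ is valid for all these queries, under both signs, except with probability $M^2\tau\le1/10$ over $v$. In that case the learner sees the same answers and the same marginal under both signs, so it outputs the same hypothesis. The two errors of this hypothesis sum to $1$. One of them is thus at least $1/2$, whereas $\mathsf{opt}\le(1-\kappa)/2<1/2-\epsilon$. The average failure probability is at least $9/20$, so some $v$ and sign give the claim.

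For part 2, take $a=1$, write $t=v\cdot x$, and use the marginal $\mu_v$ with the two labelings
$$\mathbf E[y\mid x]=(1-|g(t)|)\,\mathrm{sgn}(t)\pm g(t).$$
Let $\nu=\int|g|w=\int|G|$. Averaged over the two signs, every hypothesis has correlation at most $1-\nu$ with $y$.

Under the plus sign, $\mathrm{sgn}(t)$ has correlation $1-\nu+\kappa_d$. Under the minus sign it has correlation $1-\nu-\kappa_d$. In the latter case, Lemma 4(iv) shows that $\mathbf E[y\mid x]=-1+o(1)$ for $t\in(0,t_d/\sqrt2)$, an event of probability $(1+o(1))\kappa_d$. Moving the threshold to $t_d/\sqrt2$ therefore raises the correlation to $1-\nu+(1-o(1))\kappa_d$.

So $\mathsf{opt}\le\nu/2$ under both signs, and every hypothesis has excess error at least $(\frac12-o(1))\kappa_d$ under one of them. Choose $d=\exp((\pi^2/8-o(1))/\epsilon)$ so that this exceeds $\epsilon$. Then $\nu=O(\epsilon\ln\frac1\epsilon)$. As in Claim 7, condition (5) holds with $\Lambda=n^{0.07}$.

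Let $M'=\tau^{-1/4}=n^{\exp((\pi^2/8-o(1))/\epsilon)}$. The oracle answers according to the average of the two distributions whenever this is valid, and otherwise answers truthfully. On a query $q_0+yq_1$ the averaged answer is off by $|\mathbf E_\gamma[q_1\rho_v]|$. A one-round learner's queries do not depend on $v$. By Lemma 5, the averaged answers to all $M'$ queries are valid at tolerance $1/M'$ with probability at least $9/10$. We conclude as in part 1. ■

## 8 Directions for Future Work

Our examples are easy for a learner that first studies the marginal. Under $\mu_v$ we have $\mathbf E[\|x\|^2xx^{\mathsf T}]=(n+2)I+3vv^{\mathsf T}$, so unlabeled data reveal $v$. Theorems 1 and 2 show that a regression algorithm running in time $n^{\mathrm{poly}(1/\epsilon)}$ would have to adapt its features to the data, even for isotropic marginals. It would be interesting to determine how the necessary number of features decreases with the number of unlabeled examples seen before they are chosen.

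Lemma 10 uses isotropy, whereas Lemma 9 does not. What is the optimal number of fixed features for all log-concave distributions when $\epsilon\le1/\ln n$? Finally, the logarithmic gaps in part 2 of Theorem 1 remain open.

## References

[1] P. Bizeul and B. Klartag. Polynomial approximation in $L^2$ of the double exponential via complex analysis. arXiv:2502.07448, 2025.

[2] S. Brazitikos and E. Milman. Thin-shell implies small-ball deviation via Gaussian tilts. arXiv:2608.20816, 2026.

[3] M. Bun and T. Steinke. Weighted polynomial approximations: limits for learning and pseudorandomness. arXiv:1412.2457, 2014.

[4] Y. Chen and B. Klartag. Digesting the proof of the sharp thin-shell inequality. arXiv:2607.23307, 2026.

[5] D. Dachman-Soled, V. Feldman, L.-Y. Tan, A. Wan, and K. Wimmer. Approximate resilience, monotonicity, and the complexity of agnostic learning. In *SODA*, 2015.

[6] A. Daniely and V. Feldman. Locally private learning without interaction requires separation. In *NeurIPS*, 2019.

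[7] A. Daniely, N. Linial, and S. Shalev-Shwartz. The complexity of learning halfspaces using generalized linear methods. In *COLT*, 2014.

[8] I. Diakonikolas, D. Kane, and M. Ma. Robust learning of multi-index models under logconcave distributions via weak partial learners. arXiv:2610.41961, 2026.

[9] I. Diakonikolas, D. Kane, T. Pittas, and N. Zarifis. The optimality of polynomial regression for agnostic learning under Gaussian marginals in the SQ model. In *COLT*, 2021.

[10] I. Diakonikolas, D. Kane, and A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. In *FOCS*, 2017.

[11] G. Freud, A. Giroux, and Q. I. Rahman. Sur l'approximation polynomiale avec poids $\exp(-|x|)$. *Canadian Journal of Mathematics*, 30, 1978.

[12] A. Kalai, A. Klivans, Y. Mansour, and R. Servedio. Agnostically learning halfspaces. *SIAM Journal on Computing*, 37(6), 2008. Numbering follows the manuscript of January 26, 2006.

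[13] D. Kane, A. Klivans, and R. Meka. Learning halfspaces under log-concave densities: polynomial approximations and moment matching. In *COLT*, 2013.

[14] A. Klivans and A. Sherstov. Lower bounds for agnostic learning via approximate rank. *Computational Complexity*, 19, 2010.

[15] F. Koehler and B. Wu. Constructive approximation under Carleman's condition, with applications to smoothed analysis. arXiv:2512.04371, 2025.

[16] L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 30, 2007.

[17] D. Lubinsky. A survey of weighted approximation for exponential weights. arXiv:math/0701099, 2007.

[18] J. Vaaler. Some extremal functions in Fourier analysis. *Bulletin of the American Mathematical Society*, 12, 1985.

## A Verifying Fact 8

By scaling, we may take $\sigma=\pi$. For $t>0$, integrate $\cot(z/2)e^{izt}$ around the half-strip $\{0<\mathrm{Re}\,z<\pi,\ \mathrm{Im}\,z>0\}$, avoiding the origin by a small quarter-circle. The left side contributes a real number, and the quarter-circle contributes $-\pi i$ in the limit. Taking imaginary parts gives
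$$1-K_\pi(t)=\frac{\sin\pi t}\pi\int_0^\infty\tanh(r/2)\,e^{-rt}\,dr.$$
Since $\int_0^\infty|\sin\pi t|\,e^{-rt}\,dt=\pi\coth(r/2)/(r^2+\pi^2)$, we obtain
$$\int_0^\infty|1-K_\pi(t)|\,dt=\int_0^\infty\frac{dr}{r^2+\pi^2}=\frac12.$$
The function $K_\pi$ is odd, so $\int|\mathrm{sgn}-K_\pi|=1$. ■
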